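# An Exact Non-Asymptotic Tail Bound for the Resultant Length of Centred Vectors, with Universal Confidence Sets for Mean Directions and Spatial Medians

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ independent, centred random vectors in the unit ball of a Hilbert space. For every $n$ and every integer $t\ge 1+1.957\sqrt n$ of the same parity as $n$, the probability that their sum has length at least $t$ is shown to be largest for the simple random walk on a line. An incomplete beta function bounds this probability at the real thresholds in between, and independence may be weakened to each vector being centred given the others. For independent vectors and sufficiently large $n$, the number $1.957$ can be replaced by any number above $1.2395\ldots$, but by none below. In the stated range, which begins near the 5% point, the critical values of the two-sided sign test are thus valid in every dimension without symmetry assumptions. This yields universal confidence sets for mean directions and spatial medians.

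## 1. Introduction

Directions of winds or of animal movements are recorded as unit vectors, and their analysis usually starts from the sum of these vectors, the *resultant* [1]. The same sum arises in multivariate sign tests, where each observation is replaced by its direction as seen from a hypothetical median [2].

To fix notation, let $\mathsf H$ be a real separable Hilbert space with unit sphere $\mathsf S$. Let $Z_1,\dots,Z_n$ be random vectors in $\mathsf H$ with $|Z_k|\le1$, and put $S=\sum_kZ_k$ and $R=|S|$. If the $Z_k$ are independent copies of some $Z\in\mathsf S$, the *set of extrinsic population means* $\mu$ is the point $\mathbf EZ/|\mathbf EZ|$ when $\mathbf EZ\neq0$, and all of $\mathsf S$ otherwise. Before reporting anything smaller than the whole sphere, one must therefore know how large $R$ can be when $\mathbf EZ=0$.

Rayleigh's test answers this for the uniform distribution only. Hotz, Kelma and Wieditz [3] gave an answer on the circle which is *universal*, i.e., valid for all distributions and sample sizes, by applying Hoeffding's inequality [4] to each coordinate. For $n=100$ and the level 5%, it requires $R\ge41.6$. Hotz and Kelma [5] treated spheres by Chebyshev's inequality. Both articles point to sharper concentration inequalities as the prerequisite for further progress.

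Our aim is the exact answer. Instead of independence, we only assume

$$\mathbf E(Z_k\mid Z_j,\ j\ne k)=0,\qquad k=1,\dots,n.\tag{1}$$

Let $B_n$ be a sum of $n$ independent uniform signs. With $I$ denoting the regularised incomplete beta function, set

$$\beta_n(t)=2\,I_{1/2}\Big(\frac{n+t}2,\frac{n-t}2+1\Big),\qquad1\le t\le n,$$

so that $\beta_n(t)=\mathbf P(|B_n|\ge t)$ whenever $n-t$ is an even integer. Theorem 1 states that

$$\mathbf P(R\ge t)\le\beta_n(t)\qquad\text{for }\ 1+c_0\sqrt n\le t\le n,\quad c_0=\sqrt{1+\sqrt8}=1.9566\ldots\tag{2}$$

There is no constant factor and no dependence on the dimension. For even $n-t$, equality holds for two antipodal points of equal mass. At the lower end of the range, the bound tends to $2(1-\Phi(c_0))\approx0.0504$, where $\Phi$ is the standard normal distribution function. In the example above, $41.6$ is replaced by about $20.6$.

The search for extremal tail probabilities goes back to Hoeffding and Shrikhande [6]. For real variables, Bentkus [7] obtained binomial tails up to a constant factor, and Dzindzalieta, Juškevičius and Šileikis [8] found the exact bound for independent symmetric summands. Recently, Vlassis and Thomas [9] proved the validity of Gaffke's test for real variables, which reduces to the binomial test on binary data; see also [10].

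For vectors, dimension-free bounds are usually derived for martingales [11–13], the standard one being Pinelis' $2\exp(-t^2/2n)$. No argument valid for all martingales can give Equation (2), because a walk stopped at $\pm t$ violates it. The Gaussian counterpart of our problem was solved by Székely and Bakirov [14]. We know of no earlier publication giving the exact finite-sample bound in dimension two or higher.

Our proof uses multipliers that depend on all observations but one. For real variables, this device was used by Zhu and Duchi [15] and by Orabona [16], whose multipliers are, like ours, the smaller of two explicit solutions. The real analogue of Equation (1) is known as co-validity [10], and the underlying difference equation is Stein's equation for the binomial distribution [17]. What is new is the treatment of the scatter perpendicular to the resultant.

In Section 2 we construct multipliers which suffice for collinear data, and in Section 3 we correct them for perpendicular scatter, proving Equation (2). Section 4 determines how far the range extends for large independent samples. Confidence sets follow in Section 5, and a discussion in Section 6.

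## 2. Construction Using Leave-One-Out Multipliers

We may assume $|Z_k|=1$. Indeed, replacing $Z_k$ by $(Z_k,\varepsilon_k\sqrt{1-|Z_k|^2})\in\mathsf H\oplus\mathbf R$, with new independent uniform signs $\varepsilon_k$, does not decrease $R$. It preserves Equation (1), and independence if present.

Fix $2\le t\le n$ and write $a=t-1$ and $\beta=\beta_n(t)$. For unit vectors $z_1,\dots,z_n$ with sum $s$, put

$$r=|s|,\qquad s_k=s-z_k,\qquad q_k=|s_k|^2,\qquad p_k=\langle z_k,s_k\rangle .$$

By Equation (1), the product of $p_k$ with any bounded function of $(z_j)_{j\ne k}$ has expectation zero when evaluated at the data. We will find a sum of such products which is everywhere at least $\mathbf 1\{r\ge t\}-\beta$.

For $r>0$, decompose $z_k=x_k\,s/r+y_k$ with $y_k\perp s$, and let $d=\sum_k|y_k|^2\le n$. Then

$$\sum_kx_k=r,\qquad\sum_ky_k=0,\qquad p_k=rx_k-1,\qquad q_k=r^2-1-2p_k,\qquad\sum_kp_k=r^2-n.$$

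All $q_k$ lie between $q_-=(r-1)^2$ and $q_+=(r+1)^2$. For a function $h$, define

$$\Delta h=h(q_+)-h(q_-),\qquad L=\tfrac12(r+1)(n-r),\qquad\mathcal Ah=(r^2-n)h(q_-)-L\,\Delta h.$$

Since $p_k=\frac12(1+x_k)(r-1)-\frac12(1-x_k)(r+1)$, we have

$$p_kh(q_k)=\tfrac12(1+x_k)(r-1)h(q_-)-\tfrac12(1-x_k)(r+1)h(q_+)+e_k(h),$$

$$e_k(h)=|y_k|^2\big\{r(r-1)\,h[q_-,q_k]+r(r+1)\,h[q_k,q_+]\big\}.\tag{3}$$

Here $h[\cdot,\cdot]$ denotes a difference quotient, and $e_k(h)=0$ if $y_k=0$. Summation gives

$$\sum_kp_kh(q_k)=\mathcal Ah+\sum_ke_k(h),\tag{4}$$

which also holds for $r=0$ with $e_k(h)=0$. If $h$ is convex and increasing, then $0\le h[q_-,q_k]\le h[q_k,q_+]$, so $e_k(h)\ge0$ for every $r$. If $h$ is convex and differentiable and $r\ge1$, then

$$\sum_ke_k(h)\ge d\,\mathcal Wh,\qquad\mathcal Wh=r(r-1)h'(q_-)+\frac{r+1}4\,\Delta h.\tag{5}$$

We apply this to the two functions

$$f(q)=\frac\beta{\sqrt q}\int_0^\infty\frac{\sinh(v\sqrt q)}{\cosh^{n+1}v}\,dv,\qquad g(q)=\frac{1-\beta}{\sqrt q}\int_0^\infty\frac{e^{-v\sqrt q}}{\cosh^{n+1}v}\,dv,\tag{6}$$

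defined for $0\le q<(n+1)^2$ and for $q>0$, respectively. By Lemma A1, both are convex, $f$ increases, $g$ decreases, and

$$\mathcal Af=-\beta\ \ (0\le r<n),\qquad\mathcal Ag=1-\beta\ \ (1<r\le n),\qquad f(a^2)=g(a^2).\tag{7}$$

Let $\psi=f$ on $[0,a^2]$ and $\psi=g$ on $[a^2,\infty)$. For $r<t$ we have $\psi(q_-)=f(q_-)$ and $\psi(q_+)\le f(q_+)$. For $r\ge t$, the function $\psi$ agrees with $g$ at both points. Hence

$$\mathcal A\psi\ge\mathbf 1\{r\ge t\}-\beta.\tag{8}$$

For collinear data, all $e_k$ vanish and nothing more is needed. In general, however, $e_k(\psi)$ can be negative where $\psi$ decreases.

## 3. Taking the Perpendicular Variance into Account

Equation (5) provides a gain proportional to $d$ for short resultants and limits the loss for long ones. We now add a second multiplier which spends the gain to cover the loss. It uses the leave-one-out version of $d$,

$$d_k=\sum_{j\ne k}\Big(1-\frac{\langle z_j,s_k\rangle^2}{q_k}\Big)\in[0,n],$$

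with $d_k=0$ if $q_k=0$. Writing $x^\pm$ for positive and negative parts, put

$$K=K(r)=r^2-r-1-n,\qquad L'=L+\frac{(n-r^2)^+}{r+1}.$$

From now on, assume $a\ge c_0\sqrt n$. Together with $t\le n$, this forces $n\ge6$ and $a>4.79$.

Let $h\ge0$ be non-decreasing and zero on $[0,n]$. Then $p_kh(q_k)\ge p_kh(q_-)-p_k^-\Delta h$, so Lemma A2 gives, for $r>1$,

$$\sum_kd_kp_kh(q_k)\ge d\,\big(K\,h(q_-)-L'\Delta h\big).\tag{9}$$

Next, note that

$$(1-t^{-2})K(t)\ge(a^2-n)+\Big(a-2+\frac1{a+1}\Big)\ge\sqrt8\,n+\sqrt8 .$$

Consequently, the constants

$$\nu=\frac{2t^2}{(t^2-1)K(t)},\quad\kappa=\frac\nu{a^2-n}\qquad\text{satisfy}\qquad n\nu\le1,\quad\kappa\le\frac1{4n(n+1)}.\tag{10}$$

Define $\chi_0(q)=\kappa(q-n)^+f(q)$ and $\chi(q)=\chi_0(\min\{q,a^2\})$. We claim that, for all unit vectors $z_1,\dots,z_n$,

$$T=\sum_kp_k\big(\psi(q_k)+d_k\chi(q_k)\big)\ \ge\ \mathbf 1\{r\ge t\}-\beta.\tag{11}$$

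*Long resultants: $r\ge t$.* On $[q_-,q_+]$ we have $\psi=g$ and $\chi=\nu g(a^2)$. As $qg(q)$ increases by Lemma A1, we get $g'(q_-)\ge-g(q_-)/q_-$ and $\Delta g\ge-4r\,g(q_-)/q_+$. Therefore

$$\mathcal Wg\ge-\frac{2r^2}{r^2-1}\,g(q_-)\ge-\frac{2t^2}{t^2-1}\,g(a^2)=-\nu K(t)g(a^2).$$

Equations (4), (5), (7) and (9) now give $T\ge1-\beta+d\nu g(a^2)(K(r)-K(t))\ge1-\beta$.

*Intermediate resultants: $a^2+1<r^2<t^2$.* Put $q_*=r^2-1$, so that $n<q_-<a^2<q_*$, and $p_k>0$ if and only if $q_k<q_*$. Write

$$f_-=f(q_-),\qquad\delta=f(a^2)-f_-,\qquad F=L\,\Delta f=\beta+(r^2-n)f_- .$$

Since $a^2-q_-\le2(r-1)$ and $f$ is convex, $L\delta\le F/2$. Moreover, $f(a^2)\ge\psi(q_*)\ge f(a^2)a^2/q_*\ge f_-/2$.

We have $\psi(q_k)\le\psi(q_*)$ if $p_k\le0$, and $\psi(q_k)\ge\min\{f_-,\psi(q_*)\}$ if $p_k>0$. If $\psi(q_*)\le f_-$, it follows that $\sum_kp_k\psi(q_k)\ge(r^2-n)\psi(q_*)\ge(F-\beta)/2$. Otherwise, this sum is at least $(r^2-n)f_--L\delta$, because $\sum_kp_k^-\le L$ by Lemma A2. In both cases,

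$$\sum_kp_k\psi(q_k)\ge F/2-\beta.$$

Furthermore, $\Delta\chi=\nu\delta+\kappa(a^2-q_-)f_-$ and $d\nu\le1$, so Equation (9) yields

$$\sum_kd_kp_k\chi(q_k)\ge-F/2+d\kappa f_-\big(K(q_--n)-(r^2-1)(n-r)\big).$$

From $r^2-1\ge3.8n$ and $r>4.8$, we obtain $K\ge(r^2-1)/2$ and $q_--n\ge2(n-r)$. The last bracket is thus non-negative, and $T\ge-\beta$.

*Short resultants: $r^2\le a^2+1$.* Here $q_k>a^2$ implies $p_k<0$. As $\psi\le f$ and $\chi\le\chi_0$, with equality up to $a^2$,

$$T\ge\sum_kp_k\big(f(q_k)+d_k\chi_0(q_k)\big).$$

If $q_+\le n$, the terms with $\chi_0$ vanish and $T\ge\mathcal Af=-\beta$. Otherwise $r>\sqrt n-1>1$, and

$$T\ge-\beta+d\,\big(\mathcal Wf+K\chi_0(q_-)-L'\Delta\chi_0\big).$$

The bracket is non-negative by Equation (10) and Lemma A3. This proves Equation (11), and we arrive at the main result.

**Theorem 1.** *Let $1+c_0\sqrt n\le t\le n$.*

(i) *If $Z_1,\dots,Z_n$ take values in the unit ball of $\mathsf H$ and satisfy Equation (1), in particular if they are independent and centred, then $\mathbf P(R\ge t)\le\beta_n(t)$.*

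(ii) *If $n-t$ is an even integer, equality holds for i.i.d. $Z_k$ uniform on two antipodal unit vectors. Thus the maximum of $\mathbf P(R\ge t)$ is $\mathbf P(|B_n|\ge t)$.*

(iii) *If $n-t$ is an even integer and $t'<t$, there are i.i.d. centred $Z_k$ on the unit circle with $\mathbf P(R\ge t')>\beta_n(t)$.*

**Proof.** The factor $\psi(q_k)+d_k\chi(q_k)$ is a bounded function of $(z_j)_{j\ne k}$, so $\mathbf ET=0$. Taking expectations in Equation (11) gives (i), and (ii) is immediate.

For (iii), let $p=1/(1+\cos\theta)>\frac12$ for small $\theta>0$. The distribution with mass $p/2$ at each of $e^{\pm i\theta}$ and mass $1-p$ at $-1$ is centred. Let $B$ be the sum of the signs of the real parts. Then $R\ge|B|-n(1-\cos\theta)$, so $\mathbf P(R\ge t')\ge\mathbf P(|B|\ge t)$ for small $\theta$. The likelihood ratio of $|B|$ to $|B_n|$ at the value $b$ is proportional to $\cosh(\frac b2\ln\frac p{1-p})$. This increases strictly in $b$, whence $\mathbf P(|B|\ge t)>\beta_n(t)$. $\square$

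## 4. The Range of Thresholds for Large Samples

Some restriction on $t$ is necessary, since orthogonal unit vectors always give $R=\sqrt n$. The function $e^{-x^2}-2(1-\Phi(x))$ vanishes at $0$ and at infinity, and its derivative has the sign pattern $+,-,+$. It therefore has a single positive zero $c_*=1.2395\ldots$ and is positive on $(0,c_*)$. At $c_*$, Rayleigh's test and the sign test have the same asymptotic level, about $21.5\%$.

We use two published results. Let $G,G_1,G_2,\dots$ be independent standard normal variables, and let $Q$ be a positive semidefinite quadratic form in finitely many $G_i$ with $\mathbf EQ=1$.

- By Székely and Bakirov [14], $\mathbf P(Q\le x^2)\ge\mathbf P(|G|\le x)$ for $x>c_*$.
- By the S-inequality of Latała and Oleszkiewicz [18], if $\mathbf P(Q\le x^2)=\mathbf P(|G|\le x')$, then $\mathbf P(Q\le u^2x^2)\le\mathbf P(|G|\le ux')$ for $0\le u\le1$.

**Theorem 2.** (i) *For every $c>c_*$ there is an $n_0$, depending only on $c$, such that $\mathbf P(R\ge t)\le\beta_n(t)$ for all $n\ge n_0$, all $c\sqrt n\le t\le n$, and all independent centred $Z_k$ in the unit ball of $\mathsf H$.*

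(ii) *If $t/\sqrt n\to c\in(0,c_*)$, this inequality fails for large $n$ for the uniform distribution on the circle.*

**Proof.** As $\beta_n$ decreases (Lemma A1), the central limit theorem gives $\beta_n(t)\to2(1-\Phi(x))$ whenever $t/\sqrt n\to x>0$. In (ii), $\mathbf P(R\ge t)\to e^{-c^2}$, which is larger.

Suppose (i) fails along a sequence $n\to\infty$, without loss of generality for unit vectors. By Theorem 1, we may assume $t/\sqrt n\to x\in[c,c_0]$. Let $V_k$ be the covariance operator of $Z_k$, and let $\lambda_{n,1}\ge\lambda_{n,2}\ge\dots$ be the eigenvalues of $\Sigma=\frac1n\sum_kV_k$, which sum to one. Passing to a subsequence, $\lambda_{n,i}\to\lambda_i$ for all $i$.

*Step 1: $\lambda_1=1$.* Expand $R^2/n-1=\frac1n\sum_{j\ne k}\langle Z_j,Z_k\rangle$ in the eigenvectors of $\Sigma$. The contribution of the first $l$ coordinates converges in distribution to $\sum_{i\le l}\lambda_i(G_i^2-1)$. The remainder has second moment at most $2\sum_{i>l}\lambda_{n,i}^2\le2/l$. Hence $R^2/n$ converges in distribution to

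$$Q=1+\sum_i\lambda_i(G_i^2-1),\qquad\text{and}\qquad\mathbf P(Q\ge x^2)\ge\mathbf P(|G|\ge x).$$

As $x>1$, we have $\lambda_1>0$, so $Q$ has a continuous distribution. It is a weak limit of finite forms with mean one, since constants can be approximated by multiples of $\frac1l\sum_{i\le l}G_i'^2$ with further independent standard normal $G_i'$. Both cited results therefore extend to $Q$. The first gives $\mathbf P(Q\le x^2)=\mathbf P(|G|\le x)$. Together they show that the distribution functions of $Q$ and $G^2$ agree on $(c_*^2,x^2]$.

The distribution function of $\sum_i\lambda_iG_i^2$ is analytic on $(0,\infty)$. To see this, write it as

$$y\mapsto\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^{yz}\prod_j(1+2\lambda_jz)^{-1/2}\,\frac{dz}z .$$

For $|\arg w|\le3\pi/4$ we have $|1+w|^{-1}\le\exp\min\{2(\operatorname{Re}w)^-,1\}$. In this sector, the product is thus $O(\exp(\epsilon(\operatorname{Re}z)^-))$ for every $\epsilon>0$. By Jordan's lemma, the contour may be moved to the rays $\arg(z-1)=\pm3\pi/4$. There the integral converges locally uniformly for complex $y$ near the positive axis.

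It follows that the distribution functions of $Q$ and $G^2$ agree on all of $(1,\infty)$. Then $\mathbf Ee^{Q/2}=\infty$, which forces $\lambda_1=1$.

*Step 2: reduction to a weighted expectation.* Now $\eta=1-\lambda_{n,1}\to0$. By Equations (4) and (8), we reach a contradiction once we show that $\sum_k\mathbf Ee_k(\psi)\ge0$ for large $n$.

By dominated convergence in Equation (6), $nf(nq)$ and $ng(nq)$ converge together with their derivatives, the kernel becoming $e^{-v^2/2}$. The convergence is uniform on bounded sets for $f$, and away from zero for $g$. Thus $n\psi(nq)$ tends to a continuous function $\psi_\infty$, whose derivative is bounded and has a single jump at $x^2$. Integration by parts gives

$$(q-1)\psi_\infty-2q\psi_\infty'=\mathbf 1\{q>x^2\}-2(1-\Phi(x)).$$

Differentiate this in the sense of distributions and integrate against $(q-1)\varphi_1(q)$, where $\varphi_1$ is the density of $G^2$. As $2q\varphi_1'=-(q+1)\varphi_1$, the result is

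$$2\,\mathbf E\big[(1+G^2)\psi_\infty'(G^2)\big]=(x^2-1)\varphi_1(x^2)>0.$$

We can therefore choose $\epsilon>0$ and a bounded continuous function $\omega$ such that $\omega(\rho)\le\psi_\infty'(\rho'^2)-\epsilon$ whenever $|\rho'-\rho|\le\epsilon$ and $\rho'\neq x$, while

$$\omega_1+\omega_3>0,\qquad\text{where }\ \omega_1=\mathbf E\,\omega(|G|),\quad\omega_3=\mathbf E\,G^2\omega(|G|).$$

Write $|z\wedge w|^2=|z|^2|w|^2-\langle z,w\rangle^2$, so that $r^2|y_k|^2=|z_k\wedge s_k|^2$. By Equation (3), and by convexity of $f$ when $r<1$, we have $e_k(\psi)\ge2|z_k\wedge s_k|^2\inf_{[q_-,q_+]}\psi'$. With $S_k=S-Z_k$, it follows for large $n$ that

$$\frac{n^2}2\sum_k\mathbf Ee_k(\psi)\ \ge\ J=\sum_k\mathbf E\big[|Z_k\wedge S_k|^2\,\omega(|S_k|/\sqrt n)\big].$$

*Step 3: evaluation of $J$.* Let $b$ be a leading unit eigenvector of $\Sigma$, and write $S_k=\sqrt nXb+U$ with $U\perp b$. For a unit vector $v$ with $\sigma^2=\mathbf E\langle S_k,v\rangle^2>0$, put $W=\langle S_k,v\rangle/\sigma$ and $\varrho=(\mathbf EWX)^2\in[0,1]$. The triple $(W,X,U)$ is a sum of independent centred triples $(W_j,X_j,U_j)$, $j\neq k$, with

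$$\sum_j\mathbf EW_j^2=1,\qquad|X_j|\le n^{-1/2},\qquad\sum_j\mathbf EX_j^2\to1.$$

For fixed $\theta$, we have $\mathbf EW_je^{i\theta X_j}=i\theta\,\mathbf EW_jX_j+O(\|W_j\|_2/n)$. Also $\sum_j\|W_j\|_2\le\sqrt n$ and $\sum_j(\mathbf EW_jX_j)^2\le1/n$. Expanding the squares thus gives

$$\mathbf EW^2e^{i\theta X}=(1-\varrho\theta^2)e^{-\theta^2/2}+o(1),\qquad\mathbf EW^2|U|^2\le1+3n\eta=o(n).$$

The first main term is the characteristic function of the law with density $1-\varrho+\varrho u^2$ relative to the standard normal law. Apply Lévy's continuity theorem under $W^2d\mathbf P$, along subsequences on which $\varrho$ converges. This shows that, uniformly in $k$ and $v$,

$$\mathbf E\big[\langle S_k,v\rangle^2\omega(|S_k|/\sqrt n)\big]=\sigma^2(\omega_1+o(1))+\tfrac1n\langle b_k,v\rangle^2(\omega_3-\omega_1),$$

where $b_k=n(1-\eta)b-V_kb$. The formula is trivial if $\sigma=0$. Condition on $Z_k$ and let $v$ run through an orthonormal basis of $Z_k^\perp$ to obtain

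$$J=(\omega_1+o(1))\sum_k\mathbf E|Z_k\wedge S_k|^2+\frac{\omega_3-\omega_1}n\sum_k\mathbf E|Z_k\wedge b_k|^2.$$

Let $\eta_k=\mathbf E|Z_k\wedge b|^2$, so that $\sum_k\eta_k=n\eta$. By Jensen's inequality, $\mathbf E|Z_k\wedge V_kb|^2\le1-\operatorname{tr}V_k^2\le2\eta_k$. The second sum therefore equals $n^3\eta(1+o(1))$. The first equals

$$n^2(1-\operatorname{tr}\Sigma^2)-\sum_k(1-\operatorname{tr}V_k^2)=2n^2\eta(1+o(1)).$$

Hence $J=n^2\eta(\omega_1+\omega_3+o(1))\ge0$ for large $n$, as required. $\square$

## 5. Confidence Sets and Application to Real Data

For $\alpha\in(0,1)$, let $t_\alpha$ be the smallest $t\in[1+c_0\sqrt n,n]$ with $\beta_n(t)\le\alpha$, and let $t_\alpha=\infty$ if there is none. For fixed $\alpha\le0.05$, we have $t_\alpha/\sqrt n\to\Phi^{-1}(1-\frac\alpha2)$.

*5.1. Mean Directions*

We retain a direction $\zeta\in\mathsf S$ if the distance from $S$ to the ray $[0,\infty)\zeta$ is less than $t_\alpha$. This gives

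$$C=\begin{cases}\mathsf S,&\text{if }R<t_\alpha,\\ \{\zeta\in\mathsf S:\angle(\zeta,S)<\arcsin(t_\alpha/R)\},&\text{otherwise.}\end{cases}$$

**Proposition 1.** *Let $Z_1,\dots,Z_n$ be independent copies of $Z\in\mathsf S$.*

(i) *$C$ contains the whole set $\mu$ with probability at least $1-\alpha$.*

(ii) *Let $\dim\mathsf H\ge2$ and $\alpha=\beta_n(t)$ with $t$ as in Theorem 1(ii). Then the minimal coverage probability is exactly $1-\alpha$, and (i) fails if $t_\alpha$ is replaced by any smaller number.*

(iii) *If $n|\mathbf EZ|>t_\alpha$, then $\mathbf P(C=\mathsf S)\le\exp(-(n|\mathbf EZ|-t_\alpha)^2/2n)$.*

**Proof.** For $\mathbf EZ=0$, (i) is Theorem 1(i). Otherwise, let $X_k=\langle Z_k,\mu\rangle$ and

$$Z_k'=Z_k-\frac{\mathbf EX_k}{\mathbf EX_k^+}\,X_k^+\,\mu.$$

These vectors are independent and centred, and $|Z_k'|\le1$ because the fraction lies in $(0,1]$. Since $S-\sum_kZ_k'$ lies on the ray through $\mu$, the distance from $S$ to that ray is at most $|\sum_kZ_k'|$. Theorem 1(i) applies again.

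Part (ii) follows from Theorem 1(ii) and (iii). Part (iii) is Hoeffding's inequality for $\sum_kX_k\le R$. $\square$

No part of $\alpha$ is set aside for testing uniqueness. The cap may also be replaced by any set that covers a unique mean with probability at least $1-\alpha$, for instance one that adapts to the variance. Coverage is retained because, for each distribution, only one of the two stages can err.

*5.2. Spatial Medians*

A *spatial median* of a random vector $X$ in $\mathsf H$ is a minimiser $\theta$ of $\mathbf E(|X-\theta|-|X|)$. Put $u(x)=x/|x|$ and $u(0)=0$.

**Proposition 2.** *Let $X_1,\dots,X_n$ be independent copies of an arbitrary $X$ in $\mathsf H$. Each spatial median of $X$ belongs, with probability at least $1-\alpha$, to*

$$\Big\{x\in\mathsf H:\ \Big|\sum_ku(X_k-x)\Big|<t_\alpha+\#\{k:X_k=x\}\Big\}.$$

**Proof.** At a median $\theta$, all directional derivatives are non-negative, i.e., $|\mathbf Eu(X-\theta)|\le\mathbf P(X=\theta)$. So there is a $v$ with $|v|\le1$ for which the vectors $u(X_k-\theta)+\mathbf 1\{X_k=\theta\}v$ are centred. Apply Theorem 1(i) to them. $\square$

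For $\mathsf H=\mathbf R$ and the levels of Proposition 1(ii), this is the classical interval between two order statistics.

*5.3. Real Data: Movements of Ants*

The ant data analysed in [3] have $n=100$, and the angles reported there correspond to $R\approx61$. For $\alpha=5\%$ we have $t_\alpha\approx20.6$, so $C$ extends about $19.7°$ to either side of the sample mean. The two universal sets of [3] extend $27.3°$ and $20.5°$, the second using an estimate of the variance. The asymptotic set, which has no finite-sample guarantee, extends $9.6°$.

## 6. Discussion

We have determined the largest possible tail probability of the resultant length of centred vectors in a ball, at every threshold from $1+c_0\sqrt n$ onwards that the simple random walk can attain. The result holds in every dimension and at every sample size. At these thresholds, no sharper inequality can be based on the bound $|Z_k|\le1$ and centring alone.

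At the remaining real thresholds in that range, $\beta_n(t)$ is an upper bound which we do not claim to be attained. Between $c_*\sqrt n$ and $1+c_0\sqrt n$, our result requires independence and a large sample, and the proof gives no explicit $n_0$. The set $C$ does not estimate the variance, so variance-adaptive sets can be shorter for concentrated data. Finally, it is natural to ask whether the biased walk is extremal when $|\mathbf EZ_k|$ is prescribed and positive; we leave this open.

## Appendix A. Proofs of the Auxiliary Inequalities

**Lemma A1.** *The function $\beta_n$ is strictly decreasing, and Equation (7) holds. The function $g$ is decreasing and convex, and $qg(q)$ is increasing. The function $f$ is increasing and convex, with $f\ge\beta/(n+1)$ and $f'\ge f/(3(n+1))$.*

**Proof.** Let $M(\rho)=\int_0^\infty e^{-\rho v}\cosh^{-n-1}v\,dv$ and $N(\rho)=\frac12(M(-\rho)-M(\rho))$. Substituting $x=1/(1+e^{2v})$ gives

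$$M(\rho)=2^n\int_0^{1/2}x^{(n-1+\rho)/2}(1-x)^{(n-1-\rho)/2}\,dx.$$

Hence $\beta=M(a)/(M(a)+N(a))$. This is strictly decreasing in $a$, and it is equivalent to $f(a^2)=g(a^2)$.

If $\phi(\rho)=\rho h(\rho^2)$, then $\mathcal Ah=\frac{n+r}2\phi(r-1)-\frac{n-r}2\phi(r+1)$. For $\phi(\rho)=e^{\pm\rho v}$, the right-hand side equals $\pm\cosh^{n+1}v\cdot\frac d{dv}(e^{\pm rv}\cosh^{-n}v)$. Integration over $v$ yields the other two identities in Equation (7).

The function $g$ is a mixture of products of positive, decreasing, convex functions. Also, $\rho M(\rho)=\int_0^\infty e^{-v}\cosh^{-n-1}(v/\rho)\,dv$ increases in $\rho$.

Finally, $f(q)=\beta\sum_lb_lq^l$, where $b_l=J_l/(2l+1)!$ and $J_l=\int_0^\infty v^{2l+1}\cosh^{-n-1}v\,dv$. Using $v\ge\tanh v$ and integrating by parts, we get $(n+1)J_0\ge1$ and $(n+1)J_l\ge2lJ_{l-1}$. Thus $b_0\ge1/(n+1)$ and $lb_l\ge b_{l-1}/(3(n+1))$ for $l\ge1$. $\square$

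**Lemma A2.** *For $r>1$, we have $\sum_kp_k^-\le L$ and $\sum_kd_kp_k^-\le dL'$. If $r^2\ge n\ge5$, then also $\sum_kd_kp_k\ge dK$.*

**Proof.** Let $\xi=\sum_kx_ky_k$. Inserting $s_k=(r-x_k)s/r-y_k$ into the definition of $d_k$ gives

$$d_k=d+\frac{2(r-x_k)\langle\xi,y_k\rangle-\tau_k}{q_k},\qquad\tau_k=|y_k|^2(r^2-n+d)+\sum_j\langle y_j,y_k\rangle^2.\tag{A1}$$

Note that $|y_k|^2(r^2-n)\le\tau_k\le|y_k|^2(r^2-n+2d)$. Direct calculation shows

$$q_k=p_k^2+r^2|y_k|^2,\qquad\frac{p_k(r-x_k)}{q_k}=x_k-\frac{r|y_k|^2}{q_k},\qquad-\frac1{r+1}\le\frac{p_k}{q_k}\le\frac1{r-1}.\tag{A2}$$

Put

$$v_k=\frac{1-x_k}2-\frac{p_k^-}{r+1},\qquad w_k=\frac{1-x_k}2-\frac{p_k^-(r-x_k)}{q_k}.$$

Then $0\le w_k\le v_k\le1$. This is clear for $p_k\ge0$. For $p_k<0$, it follows from $w_k=(1+x_k)(r-1)^2/(2q_k)$ and $(r-x_k)(r+1)\ge q_k$. In particular, $\sum_kp_k^-=L-(r+1)\sum_kv_k\le L$.

Let $\zeta=\sum_kw_ky_k$, so that $|\zeta|^2\le d\sum_kv_k$. By Equations (A1) and (A2), and $\sum_ky_k=0$,

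$$\sum_kd_kp_k^-\le d\sum_kp_k^--|\xi|^2-2\langle\xi,\zeta\rangle+d\,\frac{(n-r^2)^+}{r+1}.$$

The two middle terms add up to at most $|\zeta|^2$, which proves the second claim.

For the third, let $\zeta'=\sum_k(r|y_k|^2/q_k)\,y_k$. The coefficients are at most $1/r$, so $|\zeta'|^2\le dn/r^2$. By Equations (A1) and (A2),

$$\sum_kd_kp_k=d(r^2-n)+2\langle\xi,\xi-\zeta'\rangle-\sum_k\frac{\tau_kp_k}{q_k},$$

and the middle term is at least $-|\zeta'|^2/2$. As $\tau_k\ge0$, only indices with $p_k>0$ need to be bounded in the last sum. For these, $q_k\le r^2$, and with $\gamma=p_k/\sqrt{q_k}\in(0,1]$,

$$\frac{|y_k|^2p_k}{q_k}=\frac{\sqrt{q_k}\,\gamma(1-\gamma^2)}{r^2}\le\frac2{5r}.$$

Altogether,

$$\sum_kd_kp_k\ge d\Big(r^2-n-\frac{r^2-n}{r-1}-\frac{4n}{5r}-\frac n{2r^2}\Big).$$

Since $\frac{4n}{5r}+\frac n{2r^2}\le\frac{4n}{5(r-1)}\le\frac{n-1}{r-1}$, the bracket is at least $K$. $\square$

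**Lemma A3.** *If $n\ge6$, $\sqrt n-1<r<n$ and $0\le\kappa\le1/(4n(n+1))$, then $\mathcal Wf+K\chi_0(q_-)-L'\Delta\chi_0\ge0$.*

**Proof.** Write $m=n+1$. The expression is affine in $\kappa$ and non-negative at $\kappa=0$, so we may take $\kappa=1/(4nm)$. Let $D=\Delta f/f(q_-)$. By Lemma A1 and $L\Delta f=\beta+(r^2-n)f(q_-)$,

$$D_0=\frac{4r}{3m}\ \le\ D\ \le\ \frac{r^2+1}L=D_1.$$

Put $b=(q_--n)^+$. Using $f'\ge f/(3m)$ once more, it suffices to show

$$\tfrac43nr(r-1)+nm(r+1)D+Kb\ \ge\ L'\big((q_+-n)(1+D)-b\big).\tag{A3}$$

At $D=D_0$, the first two terms add up to $\frac83nr^2$. We write $z=r/n$ and $\Theta=(1-z)(1+\frac43z)$, so that

$$L(1+D_0)\le\tfrac12n(r+1)\Theta,\qquad\Theta\le\tfrac{49}{48}.$$

*The case $r\le\sqrt n+1$.* Here $b=0$. Define $\sigma$ by $L'(q_+-n)=L\sigma$. If $r\ge\sqrt n$, then $\sigma\le4r$. If $r<\sqrt n$, put $v=n-r^2$; since $n-r\ge2$,

$$\sigma\le(2r+1-v)\Big(1+\frac v{2r+1}\Big)\le2r+1.$$

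In both cases $L\sigma\le nm(r+1)$, so only $D=D_0$ needs checking. It is enough that $(r+1)\sigma\Theta\le\frac{16}3r^2$.

For $r<\sqrt n$, this follows from $r>1.44$, which gives $(r+1)(2r+1)\le4.6r^2$.

For $r\ge\sqrt n$, we have $1/r\le z$, and it suffices that $(1+z)\Theta\le\frac43$, i.e., $4z^3+3z^2-4z+1\ge0$. This is clear for $z\le\frac14$. For $z\ge\frac14$, the polynomial is at least $(2z-1)^2$.

*The case $r>\sqrt n+1$.* Now $L'=L$ and $q_+-n=b+4r$. Equation (A3) is affine in $D$, so we check the two endpoints.

At $D=D_0$, it reads

$$\tfrac83nr^2\ge4rL(1+D_0)+b(LD_0-K).$$

From $m\le(r-1)^2+1$ we get $(r+1)^2/m\ge1+4/r$, and hence

$$LD_0=\tfrac23r\Big(r+1-\frac{(r+1)^2}m\Big)\le\tfrac23(r^2-4).$$

Therefore $LD_0-K\le n-\frac13(r^2-3r+5)\le n-q_-/4$, and

$$b(LD_0-K)\le(q_--n)(n-q_-/4)\le nq_-/4.$$

With $w=1/r<0.29$, it remains to see that $2(1+w)\Theta+\frac14(1-w)^2\le\frac83$. For $w\le\frac29$, the bound $\Theta\le\frac{49}{48}$ makes the left-hand side less than $2.65$. For $w>\frac29$, we have $z\ge r/(r-1)^2>\frac13$, so $\Theta\le\frac{26}{27}$ and the left-hand side is less than $2.64$.

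At $D=D_1$, the left-hand side of Equation (A3) minus the right-hand side equals

$$\tfrac43nr(r-1)+2(r^2+1)-2(n-r)(r-1)+\frac{2r(r+1)(r^2+1)}{n-r}-b(n+r+2).$$

As $bn=n(r-1)^2-n^2$, $b(r+2)\le r^3$ and $n\ge r\ge2$, this is at least

$$\frac n3(r-1)(r-3)+n^2+\frac{2r^4}n-r^3\ \ge\ \frac{nr^2}6+\frac{2r^4}n-r^3\ \ge\ \Big(\frac2{\sqrt3}-1\Big)r^3>0.\qquad\square$$

**References**

1. Mardia, K.V.; Jupp, P.E. *Directional Statistics*; Wiley: New York, NY, USA, 2000.
2. Möttönen, J.; Oja, H. Multivariate spatial sign and rank methods. *J. Nonparametr. Stat.* **1995**, *5*, 201–213.
3. Hotz, T.; Kelma, F.; Wieditz, J. Non-asymptotic confidence sets for circular means. *Entropy* **2016**, *18*, 375.
4. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
5. Hotz, T.; Kelma, F. Non-asymptotic confidence sets for extrinsic means on spheres and projective spaces. arXiv:1602.04117.
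6. Hoeffding, W.; Shrikhande, S.S. Bounds for the distribution function of a sum of independent, identically distributed random variables. *Ann. Math. Stat.* **1955**, *26*, 439–449.
7. Bentkus, V. On Hoeffding's inequalities. *Ann. Probab.* **2004**, *32*, 1650–1673.
8. Dzindzalieta, D.; Juškevičius, T.; Šileikis, M. Optimal probability inequalities for random walks related to problems in extremal combinatorics. *SIAM J. Discrete Math.* **2012**, *26*, 828–837.
9. Vlassis, N.; Thomas, P.S. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.
10. Ming, J.; Ramdas, A.; Shen, Y.; Wang, R.; Waudby-Smith, I. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
11. Kallenberg, O.; Sztencel, R. Some dimension-free features of vector-valued martingales. *Probab. Theory Relat. Fields* **1991**, *88*, 215–247.
12. Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **1994**, *22*, 1679–1706.
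13. Juškevičius, T.; Šileikis, M. Concentration inequalities for vector-valued martingales. arXiv:2610.31449.
14. Székely, G.J.; Bakirov, N.K. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Relat. Fields* **2003**, *126*, 184–202.
15. Zhu; Duchi. Preprint, 2026, arXiv:2609.05360; as described in [16].
16. Orabona, F. Leave-one-out testing by betting. arXiv:2612.40567.
17. Ehm, W. Binomial approximation to the Poisson binomial distribution. *Stat. Probab. Lett.* **1991**, *11*, 7–16.
18. Latała, R.; Oleszkiewicz, K. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* **1999**, *27*, 1922–1938.
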